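# A contamination threshold for solving robust smooth-threshold estimating equations in longitudinal linear models

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We study the equations of Lv, Yang and Guo with $p\to\infty$ standard normal covariates and a fraction $\varepsilon$ of outlying subjects of ordinary leverage.
- The consistent root is locally unique when $\varepsilon p$ stays below an explicit constant, and this constant is sharp.
- With a positive working correlation, approximating that root is PPAD-hard under randomized reductions once $\varepsilon p$ grows polynomially.
- From a good starting value, a new algorithm approximates it with polynomially many evaluations when $\varepsilon p=O(\log n/\log\log n)$.

**Abstract.** Lv, Yang and Guo (2015) select variables by solving estimating equations that combine an exponential score, Mallows weights and a working correlation. We ask how much contamination these equations can take and remain efficiently solvable. The model is linear, with $n$ subjects, a fixed number of visits and $p\asymp n^\kappa$ independent standard normal covariates, $0<\kappa<1$. The weights use the true location and scatter. Up to $\varepsilon n$ outlying subjects are added, with covariates of norm at most $\sqrt p$. A consistent root exists whenever $\varepsilon\sqrt p\to0$, but its cost is governed by $\varepsilon p$. We find the sharp value of $\varepsilon p$ at which local uniqueness can fail. From a starting value near the truth, an approximate root can be found with $(2+\varepsilon p)^{O(\varepsilon p)}O(\log n)$ evaluations. Conversely, suppose that $\varepsilon p\ge n^\delta$ and that the working correlation is exchangeable or AR(1) with a parameter bounded below by a positive constant. Then finding an approximate root of the full-model equations near the truth is PPAD-hard under randomized reductions, even with normal errors and known coefficients. For $\kappa>1/2$ this occurs with so few outliers that every local root keeps the clean-data rate $\sqrt{p/n}$. There is no such barrier under working independence.

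*Keywords:* Computational lower bound; Exponential score; Generalized estimating equations; Longitudinal data; PPAD; Robust estimation

## 1. Introduction

The generalized estimating equations (GEE) of Liang and Zeger (1986) are usually made robust by applying a bounded score to each residual before multiplying by the inverse working correlation (He et al., 2005; Fan et al., 2012). Lv et al. (2015) took the score from the exponential squared loss of Wang et al. (2013) and added the smooth thresholding of Ueki (2009). For fixed $p$, they showed that the resulting equations, called ERSGEE, have a consistent local root with the oracle property, and they proposed Fisher scoring to compute it. Their Example 3 uses contaminated data with $p\asymp n^{2/5}$, and they leave the theory for diverging $p$ open. For ordinary GEE, such a theory was developed by Wang (2011).

An estimator defined as a root is useful only if the root can be found. For independent observations the known results are favorable. Loh (2017) and Mei et al. (2018) showed that descent methods find the relevant stationary point of a nonconvex robust loss. Zhang et al. (2019), the closest work to ours, established robustness and tractability together when a small fraction of the responses are gross errors. Montanari and Saeed (2026) study related landscapes, including Tukey regression. The classical hardness results for robust estimators (Bernholt, 2006) concern global optimization on worst-case data.

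All these works start from an objective function. Robust GEE with a nondiagonal working correlation generally has none. The lack of an objective is known to complicate the choice among roots (Small et al., 2000). We show that it can also make every root near the truth hard to find. The relevant complexity class is PPAD (Papadimitriou, 1994), whose complete problems include finding a Nash equilibrium (Daskalakis et al., 2009). Anagnostides et al. (2026) proved a transition to PPAD-hardness for performative prediction on worst-case instances. In our setting all but a vanishing fraction of the data follow the model. We know of no published lower bound for solving an estimating equation on such data.

We work in the linear model of the abstract, with $\varepsilon\sqrt p\to0$, and obtain three results.

1. We determine the sharp constant $c_*$ such that $\limsup\varepsilon p<c_*$ guarantees a unique local root.
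2. With a positive working correlation, a fraction $O(k/p)$ of outliers can force every approximate local root to solve a given fixed-point problem of size $k$, for $k$ up to a small power of $n$.
3. From a good starting value, finding an approximate root reduces to a search in $O(\varepsilon p)$ dimensions.

Thus consistency extends to $\varepsilon=o(p^{-1/2})$, whereas efficient computation stops at $\varepsilon=p^{-1+o(1)}$ unless PPAD has randomized polynomial-time algorithms.

Section 2 gives the equations, the properties of their roots and the lower bound. Section 3 presents the algorithm and discusses tuning. Section 4 constructs the hard data sets, and Section 5 concludes. Conditions and proofs are in the Appendix.

## 2. Methodology

### 2.1. The estimating equations under contamination

There are $n$ regular subjects, each with $m\ge2$ visits:
$$Y_i=X_i\beta_0+e_i,\qquad X_i=(x_{i1},\dots,x_{im})^T\in\mathbb R^{m\times p}.$$
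The entries of $X_i$ are independent standard normal variables, and the errors may be dependent within a subject.

At most $\varepsilon n$ outlying subjects are added, where $\varepsilon=\varepsilon_n$. We call them *admissible* if all their covariate vectors satisfy $\|x_{ij}\|\le\sqrt p$. Their responses are arbitrary. Here $\|\cdot\|$ is the Euclidean or operator norm, so admissible covariates are no longer than typical regular ones.

Let $R(\alpha)$ be an exchangeable or AR(1) working correlation, and put $Q=R(\alpha)^{-1}$. Define
$$\psi_\gamma(r)=\frac{2r}{\gamma}e^{-r^2/\gamma},\qquad w(x)=\min\{1,\sqrt{b_0}/\|x\|\},$$
where $b_0$ is the 0.95 quantile of $\chi^2_p$. This is the Mallows weight with the true location and scatter. For large $p$ we have $b_0\ge p$, so admissible outliers have weight one.

Let $\mathscr A$ be a set of variables containing the support of $\beta_0$. For $\beta$ supported on $\mathscr A$, consider
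$$F(\beta)=\Big[\sum_i X_i^TQW_i\,\psi_\gamma(Y_i-X_i\beta)\Big]_{\mathscr A}-G\beta=0. \tag{1}$$
The sum runs over all subjects, $W_i=\mathrm{diag}\{w(x_{ij})\}$, the score acts coordinatewise, and $G$ is diagonal with entries in $[0,1]$.

Up to sign, (1) covers both stages of Lv et al. (2015).

- With $\mathscr A=\{1,\dots,p\}$ and $G=0$, it is their equation (5), which supplies the initial estimator.
- With $\mathscr A$ the retained set and $G_{jj}=\hat\delta_j/(1-\hat\delta_j)$, it is their smooth-threshold equation (7). Their thresholding factors $\hat\delta_j$ tend to zero on the true support.

The scale parameter has been absorbed into $\gamma$. Their centering term vanishes because our errors have symmetric marginals.

The parameter $\theta=(\alpha,\gamma)$ ranges over a compact rectangle $\mathcal N=[\alpha_0,\alpha_1]\times[\gamma_0,\gamma_1]$. We assume that
$$a=a(\theta)=\sum_{j=1}^mQ_{jj}\,E\psi_\gamma'(e_{1j})>0,$$
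as holds for normal errors. Let
$$\mathcal B=\{\beta\in\mathbb R^{\mathscr A}:\|\beta-\beta_0\|\le r_0\},$$
where $r_0>0$ is a small constant fixed in the Appendix. A *local root* is a root of (1) in $\mathcal B$. An *approximate local root* is a point of $\mathcal B$ with
$$\|F(\beta)\|\le n/\sqrt p. \tag{2}$$
This tolerance diverges. For $\kappa<1/2$ it even exceeds the sampling noise in $F(\beta_0)$, which has order $\sqrt{np}$.

### 2.2. Asymptotic properties of the roots

Throughout, $C$ denotes a constant depending only on the fixed quantities in conditions (C1)–(C4) of the Appendix.

**Theorem 1.** *Assume (C1)–(C4) and $\varepsilon\sqrt p\to0$. With probability tending to one, for all admissible outliers, all $\theta\in\mathcal N$ and all $G$, a local root exists, and every local root satisfies*
$$\|\hat\beta-\beta_0\|\le C\big(\sqrt{p/n}+\varepsilon\sqrt p\big).$$

Uniqueness is lost much earlier. Define
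$$M=\max_{\omega\in[-1,1]^m,\ r\in\mathbb R^m}\big[-\omega^TQ\,\mathrm{diag}\{\psi'_\gamma(r_j)\}\,\omega\big],\qquad c_*=a/M. \tag{3}$$

**Theorem 2.** *Assume (C1)–(C4) and fix $\theta\in\mathcal N$.*

(a) *If $\limsup\varepsilon p<c_*$, then with probability tending to one the local root is unique for all admissible outliers.*

(b) *If $\liminf\varepsilon p>c_*$, there are nonrandom admissible outliers for which, with probability tending to one, there are at least three local roots.*

**Remark 1.** The range of $\psi_\gamma'$ is $[-4e^{-3/2}/\gamma,\,2/\gamma]$. Averaging over $\omega\in\{\pm1\}^m$ gives $M\ge4e^{-3/2}\mathrm{tr}(Q)/\gamma$, while $a\le2\,\mathrm{tr}(Q)/\gamma$. Hence $c_*\le e^{3/2}/2<2.25$ for every choice of $\gamma$ and $\alpha$.

### 2.3. A computational lower bound

We reduce from the Pure-Circuit problem. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to every node, subject to the following rules.

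- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

We may assume that each node is an input of at most one gate. Otherwise, attach a tree of PURIFY gates to the node and give each use its own leaf. The leaves copy a value 0 or 1, and an input $\bot$ imposes the weakest constraint on a gate. So a solution of the enlarged instance restricts to a solution of the original.

Put $\kappa_0=\min(\kappa,1-\kappa)/5$.

**Theorem 3.** *Assume (C1)–(C4) and $\alpha_0>0$. Take a Pure-Circuit instance as above with $k/3$ nodes, where $k\le\min(n^{\kappa_0},|\mathscr A|)$, and a set $J\subset\mathscr A$ of size $k$. There is an explicit set of at most $Ckn/p$ admissible outliers, not depending on the regular sample, with the following property.*

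*With probability tending to one uniformly in the instance, for all $\theta\in\mathcal N$, all $G$ and every approximate local root $\beta$, a solution of the instance can be read off from*
$$\{v\in J:\ |\beta_v-\beta_{0v}|>K_1/(2\sqrt p)\}. \tag{4}$$
*Here $K_1$ is a constant independent of $n$ and of the instance.*

A *solver* is a randomized polynomial-time algorithm with access to the binary digits of the data. For all large $n$ and every nonrandom admissible set of at most $\varepsilon n$ outliers, it must return, with probability at least $1/2$, some $\theta\in\mathcal N$, some $G$ and an approximate local root for these values. It may be told $\beta_0$.

**Corollary 1.** *Assume (C1)–(C4), $\alpha_0>0$, and normal errors with a rational covariance matrix. Suppose that $p$, $\beta_0$ and $\mathscr A$ are computable in time polynomial in $n$, and that $|\mathscr A|\ge n^\delta$ for some $\delta>0$.*

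(a) *If a solver exists with $\varepsilon p\ge n^\delta$, then every problem in PPAD has a randomized polynomial-time algorithm.*

(b) *If a solver exists with $\varepsilon p\ge(\log n)^D$, then the instances in Theorem 3 can be solved in randomized time $\exp\{O(k^{1/D})\}$.*

**Remark 2.** Take $\kappa>1/2$ and $\varepsilon=n^\delta/p$ with $\delta<\kappa-1/2$. Then there are $o(\sqrt n)$ outliers, and by Theorem 1 every local root has the clean-data error $O(\sqrt{p/n})$. Finding one is nevertheless PPAD-hard.

If some PPAD problem needs randomized time $\exp(s^c)$ on inputs of length $s$, for some $c>0$, then part (b) excludes solvers as soon as $\varepsilon p$ reaches a fixed power of $\log n$.

### 2.4. Influence function

The lower bound uses no leverage points. If they are allowed, far fewer outliers suffice. The contribution of a subject to (1) contains the term
$$Q_{21}\,x_{i2}\,w(x_{i1})\,\psi_\gamma(y_{i1}-x_{i1}^T\beta). \tag{5}$$
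The weight belongs to the first visit, but the covariate belongs to the second. When $Q_{21}\ne0$, this term is unbounded in $x_{i2}$. The boundedness in the covariates asserted in Section 2.3 of Lv et al. (2015) therefore fails for such working correlations.

Remark 4 in the Appendix uses this to show that, without admissibility, $Ck$ outlying subjects suffice in Theorem 3, however large $n$ is.

## 3. Issues in practical implementation

### 3.1. Algorithm

Admissible outliers can distort the Jacobian of (1) appreciably in only $O(\varepsilon p)$ directions, and these can be found from the design. We search those directions exhaustively and iterate in the others. The use of large eigenvalues to locate outliers comes from robust mean estimation (Diakonikolas et al., 2016; Lai et al., 2016). The search resembles the subspace enumeration used by Arora et al. (2015).

Fix $\theta$, $G$ and an accuracy $\zeta\in(0,1]$. Put
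$$\Lambda=2+\varepsilon p,\qquad T(\beta)=\beta+F(\beta)/(na).$$
The algorithm may use $\varepsilon$ and the fixed constants of the model. The constants $c_1,C_1,C_2$ are chosen in the proof.

*Step 1.* Apply $T$ to the starting value $\lceil\log n\rceil$ times, and call the result $\beta'$.

*Step 2.* Let $\hat\Sigma$ be the $\mathscr A\times\mathscr A$ block of $n^{-1}\sum_iX_i^TX_i$, summed over all subjects. Let $V$ be the span of its eigenvectors with eigenvalue above $m+2c_1$. Let $P$ be the orthogonal projector onto $V^\perp$.

*Step 3.* In $V$, take a cubic grid that approximates the ball with center $(I-P)\beta'$ and radius $C_1\Lambda/\sqrt p$ to within $h=\zeta/(C_2\Lambda^2\sqrt p)$. For each grid point $b$, start at $b+P\beta'$ and perform $O(\log(n/\zeta))$ iterations of
$$\beta\leftarrow b+PT(\beta).$$

*Step 4.* Return a final iterate that lies within $r_0/2$ of $\beta'$ and satisfies $\|F(\beta)\|\le\zeta n/\sqrt p$.

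**Theorem 4.** *Assume (C1)–(C4) and $\varepsilon\sqrt p\to0$. With probability tending to one, the following hold for all admissible outliers and all starting values in $\mathcal B$.*

(a) *The algorithm returns $\beta\in\mathcal B$ with $\|F(\beta)\|\le\zeta n/\sqrt p$. It uses one eigendecomposition and at most*
$$C\{(2+\varepsilon p)/\zeta\}^{C\varepsilon p}\log(n/\zeta)$$
*evaluations of $F$.*

(b) *If $\alpha=0$, the iteration $\beta\leftarrow\beta+n^{-2}F(\beta)$ reaches a point of $\mathcal B$ with $\|F(\beta)\|\le1/n$ within $O(n^5)$ steps.*

**Remark 3.** At the tolerance (2), the cost in (a) is polynomial when $\varepsilon p=O(\log n/\log\log n)$. Under the hypothesis at the end of Remark 2, this range can be enlarged by at most a power of $\log n$. Part (b) shows that the nonconvexity of the exponential loss does not by itself cause the hardness.

### 3.2. Nuisance and regularization parameters

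Theorem 3 holds simultaneously for all $\theta\in\mathcal N$ and all $G$. It therefore covers every data-driven rule for the correlation, the scale and $\gamma$ whose final value lies in $\mathcal N$, including rules updated during the iteration.

The lower bound also reaches the selected model. Lv et al. (2015) retain variable $v$ when its initial estimate exceeds $\lambda^{1/(1+\tau)}$ in absolute value. Take the full-model equations, let $\beta_0$ vanish on $J$, and set $\lambda^{1/(1+\tau)}=K_1/(2\sqrt p)$. This choice satisfies their rate condition (C8) whenever $\kappa(1+\tau)>1$. If the initial estimator is an approximate local root, the retained variables in $J$ are exactly (4). The list of selected variables alone then solves the circuit.

## 4. The hard data sets

We first express the gates by threshold conditions, in the manner of the threshold games of Papadimitriou and Peng (2021) and their treatment by Deligkas et al. (2022).

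For each node $u$, introduce three variables $z_u,z_{u+},z_{u-}$. Index all $k$ variables by $J$, and attach an affine form $L_v(z)$ to each:

- for the output of a NOR gate with inputs $u,u'$, the form is $\frac12-z_u-z_{u'}$;
- for the two outputs of a PURIFY gate with input $u$, the forms are $z_u-\frac13$ and $z_u-\frac23$;
- for $u+$ and $u-$, the forms are $z_u-0.9$ and $0.1-z_u$.

Each variable occurs in at most four of these forms. Put $\eta=0.05$. Lemma 3 below shows that the circuit is solved once
$$\big|\mathrm{median}\{L_v(z),\,-z_v,\,1-z_v\}\big|<\eta\qquad\text{for all }v\in J. \tag{6}$$

Next we make (1) enforce (6). Put $q=3/2$ and
$$z_v=\sqrt p\,(\beta_v-\beta_{0v})/K_1,\qquad N=\lceil K_2n/p\rceil.$$
The positive integers $K_1,K_2,l_0,l_1$ are constants chosen in the Appendix. Write $\iota_v$ for the $v$th coordinate vector.

For each $v\in J$, each form $\ell\in\{L_v,-z_v,1-z_v\}$ and each integer $l\in[-l_1,l_0]$, add $N$ copies of the following subject.

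- At visit 1, choose $(x_1,y_1)$ so that $y_1-x_1^T\beta=q^l\ell(z)$ identically in $\beta$. Then $x_1$ has at most two nonzero entries, each of absolute value $q^l\sqrt p/K_1$.
- At visit 2, take $x_2=-\sqrt p\,\iota_v$ and $y_2=n$.
- At every later visit, take $x_j=0$ and $y_j=n$.

The score at visits $2,\dots,m$ is negligible. The covariate of visit 2 still acts through (5), and it carries the score of visit 1 into equation $v$. Summing over $l$ produces
$$S(u)=\sum_{l=-l_1}^{l_0}\psi_\gamma(q^lu). \tag{7}$$
On the relevant range, $S$ is close to a multiple of the sign function for every $\gamma\in[\gamma_0,\gamma_1]$. Equation $v$ therefore takes a majority vote among the signs of the three forms in (6).

## 5. Concluding remarks

In the linear model studied here, the equations of Lv et al. (2015) have a consistent root for $\varepsilon=o(p^{-1/2})$. With a positive working correlation, local uniqueness is guaranteed only up to $\varepsilon=c_*/p$. Polynomial-time solvability ends at $\varepsilon=p^{-1+o(1)}$ unless PPAD has randomized polynomial-time algorithms. Since linear models are included, the lower bound also limits any solver for the whole generalized linear class.

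The bound concerns computing this estimator. It does not say that $\beta_0$ is hard to estimate: the working-independence root is consistent and computable from a good start, and the outliers of Section 4 could be screened out. We have not treated estimated Mallows weights or, in the upper bounds, nonlinear links. The exact power of $\log n$ at which the transition occurs remains open.

## Appendix

We use the following conditions.

**(C1)** The number of visits $m\ge2$ is fixed, $p\asymp n^\kappa$ with $0<\kappa<1$, and $\|\beta_0\|_\infty$ is bounded.

**(C2)** The regular subjects are independent, and $X_i$ has independent standard normal entries. The error $e_i$ is independent of $X_i$ and has a fixed law with symmetric marginals.

**(C3)** $0\le\alpha_0\le\alpha_1<1$, $0<\gamma_0\le\gamma_1<\infty$, and $a(\theta)>0$ on $\mathcal N$. By continuity, $0<a_0\le a\le a_1$ on $\mathcal N$ for some constants $a_0,a_1$.

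**(C4)** The set $\mathscr A$ is nonrandom, nonempty and contains the support of $\beta_0$. The diagonal matrix $G$ has entries in $[0,1]$ and may depend on the data.

Write $F=F^0+U^1$ and $F^0=U^0-G\beta$, where $U^0$ and $U^1$ are the sums in (1) over the regular and the outlying subjects. Split $\hat\Sigma=\hat\Sigma_0+\hat\Sigma_1$ in the same way.

Since $\psi_\gamma$ and $\psi'_\gamma$ are bounded, admissibility and the Cauchy–Schwarz inequality give
$$\|U^1\|\le C\varepsilon n\sqrt p,\qquad \mathrm{tr}\,\hat\Sigma_1\le m\varepsilon p,\qquad |u^T\nabla U^1u'|\le Cn\,(u^T\hat\Sigma_1u)^{1/2}(u'^T\hat\Sigma_1u')^{1/2}. \tag{A.1}$$

Put $\delta_n=\sqrt{p\log n/n}+p^{-1/2}$. The first lemma is a standard covering argument, as in Mei et al. (2018).

**Lemma 1.** *With probability tending to one, all regular covariate vectors have norm at most $2\sqrt p$, $\|\hat\Sigma_0-mI\|\le C\delta_n$, and, for all $\theta\in\mathcal N$ and $\|\beta-\beta_0\|\le1$,*
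$$\|U^0(\beta_0)\|\le C\sqrt{np},\qquad \|\nabla U^0(\beta)+naI\|\le Cn(\delta_n+\|\beta-\beta_0\|). \tag{A.2}$$

**Proof.** The first two claims are standard Gaussian bounds.

For a unit vector $u$, the variable $u^TU^0(\beta_0)$ is a sum of independent centered terms with bounded sub-Gaussian norms. Take a union bound over a $1/2$-net of the sphere and an $n^{-3}$-net of $\mathcal N$. Since $U^0$ is $Cn\sqrt p$-Lipschitz in $\theta$, this gives the first bound in (A.2).

For unit vectors $u,u'$,
$$u^T\nabla U^0(\beta)u'=-\sum_{i=1}^n\sum_{j,l}Q_{lj}(u^Tx_{il})\,w(x_{ij})\,\psi_\gamma'\{e_{ij}-x_{ij}^T(\beta-\beta_0)\}\,(x_{ij}^Tu').$$
The subject terms have bounded subexponential norms. Take $1/4$-nets for $u,u'$ and $n^{-3}$-nets for $\beta,\theta$. Together they have at most $\exp(Cp\log n)$ points. Since $p\log n=o(n)$, Bernstein's inequality gives
$$\|\nabla U^0-E\nabla U^0\|\le C\sqrt{np\log n}$$
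on the nets for $\beta,\theta$. Both matrices are $Cnp^{3/2}$-Lipschitz in $(\beta,\theta)$, so the bound holds everywhere.

At $\beta_0$ the terms with $l\ne j$ have mean zero. Hence $E\nabla U^0(\beta_0)=-na\,E\{w(x)x_1^2\}I$, where $x\sim N(0,I_p)$ has first entry $x_1$. We have $0\le1-w(x)\le(\|x\|/\sqrt p-1)_+$, and the right side has $L^2$ norm $O(p^{-1/2})$. Thus $E\{w(x)x_1^2\}=1+O(p^{-1/2})$.

Finally, $\psi_\gamma''$ is bounded, so Hölder's inequality shows that $E\nabla U^0$ is $Cn$-Lipschitz in $\beta$. □

Fix $r_0\le1$ so that $Cr_0\le a_0/8$ for the constant in (A.2). We work on the event of Lemma 1 with $n$ large. Then
$$\|I+\nabla F^0(\beta)/(na)\|\le1/4\qquad\text{on }\mathcal B. \tag{A.3}$$

**Proof of Theorem 1.** Put $r_n=\sqrt{p/n}+\varepsilon\sqrt p$. We have $\|G\beta_0\|\le C\sqrt p$. By (A.1)–(A.3),
$$\|T(\beta)-\beta_0\|\le\tfrac14\|\beta-\beta_0\|+Cr_n\qquad(\beta\in\mathcal B).$$
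So $T$ maps $\mathcal B$ into itself, and Brouwer's theorem gives a local root. The same inequality yields
$$\|\beta-\beta_0\|\le C\{r_n+\|F(\beta)\|/n\}\qquad(\beta\in\mathcal B), \tag{A.4}$$
which proves the rate. □

The next lemma says that the regular subjects act on a few prescribed coordinates as a linear restoring term. Its proof leaves those covariates out, an idea used by El Karoui et al. (2013).

**Lemma 2.** *Fix $K$, and let $J\subset\mathscr A$ be nonrandom with $1\le k=|J|\le n^{\kappa_0}$. With probability tending to one,*
$$\Big\|\frac{\sqrt p}{n}F^0_J(\beta)+a\sqrt p\,(\beta-\beta_0)_J\Big\|=o(1)$$
*uniformly over $\theta$, $G$ and all $\beta\in\mathcal B$ with $\|F^0(\beta)\|\le Kkn/\sqrt p$. The probability and error bounds are uniform in $J$.*

**Proof.** On $\mathcal B$ we have $\|G\beta\|\le C\sqrt p=o(n/\sqrt p)$. Also $U^0$ is $Cn\sqrt p$-Lipschitz in $\theta$, and $a$ is Lipschitz. After increasing $K$, we may therefore take $G=0$ and restrict $\theta$ to an $n^{-3}$-net with $O(n^6)$ points.

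For such a $\theta$, let $\bar\beta$ be the unique point of $\mathcal B$ with
$$\bar\beta_J=\beta_{0J},\qquad U^0_{\mathscr A\setminus J}(\bar\beta)=0,$$
and put $\bar\beta=\beta_0$ if there is no unique such point. On the event of Lemma 1, (A.3) gives a contraction on this slice of $\mathcal B$. So the point exists, is unique, and satisfies $\|\bar\beta-\beta_0\|\le C\sqrt{p/n}$.

Condition on the errors, on the covariates outside $J$, and on the absolute values of the covariates in $J$. This determines the weights, $\bar\beta$ and the residuals at $\bar\beta$. The signs of the covariates in $J$ remain independent and uniform.

Hence, for $v\in J$, we have $U^0_v(\bar\beta)=\sum_{i,l}c_{il}x_{ilv}$ with bounded coefficients $c_{il}$ fixed by the conditioning. Except with exponentially small probability, $\sum_{i,l}x_{ilv}^2\le2mn$. Hoeffding's inequality and a union bound over $v$ and $\theta$ give, with probability tending to one,
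$$\|U^0(\bar\beta)\|\le C\sqrt{kn\log n}=o(n/\sqrt p).$$

Now let $\beta$ be as in the statement. By (A.3), $\|\beta-\bar\beta\|\le Ck/\sqrt p$, where $C$ may depend on $K$. Both points then lie within $C(\delta_n+k/\sqrt p)$ of $\beta_0$. By (A.2),
$$\|U^0(\beta)-U^0(\bar\beta)+na(\beta-\bar\beta)\|\le C\frac n{\sqrt p}\Big(k\delta_n+\frac{k^2}{\sqrt p}\Big).$$
The right side is $o(n/\sqrt p)$ because $k\le n^{\kappa_0}$. Taking the coordinates in $J$ completes the proof. □

**Proof of Theorem 2.** (a) By Theorem 1, local roots exist and all lie in a ball of radius $o(1)$ about $\beta_0$. For a unit vector $u$ and an admissible outlier, $X_iu\in\sqrt p\,[-1,1]^m$. Thus (3) gives $u^T\nabla U^1u\le\varepsilon npM$. On the small ball, (A.2) then gives
$$u^T\nabla F\,u\le-n\{a-\varepsilon pM-o(1)\}<0.$$
Integrating along the segment between two roots shows that they coincide.

(b) Choose $c$ with $c_*<c<\liminf\varepsilon p$, an index $v\in\mathscr A$, and a pair $(\omega,r)$ attaining (3). For each choice of sign, add $\lfloor cn/(2p)\rfloor$ subjects with $X=\sqrt p\,\omega\iota_v^T$ and $Y=X\beta_0\pm r$. Then
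$$U^1(\beta)=\{c+o(1)\}\frac n{\sqrt p}\,g\{\sqrt p(\beta_v-\beta_{0v})\}\,\iota_v,$$
where
$$g(s)=\tfrac12\,\omega^TQ\{\psi_\gamma(r-s\omega)+\psi_\gamma(-r-s\omega)\}.$$
The function $g$ is odd, bounded and Lipschitz, with $g'(0)=M$. Since $cM>a$, the odd function $cg(s)-as$ is positive at some $s_0>0$ and negative at some $s_1>s_0$.

By (A.3), for $|s|\le s_1$ the equation $F^0(\beta)=-(na/\sqrt p)\,s\,\iota_v$ has a unique solution $\beta(s)\in\mathcal B$, and $\beta(s)$ is continuous and injective in $s$. Lemma 2 with $J=\{v\}$ gives $\sqrt p\{\beta_v(s)-\beta_{0v}\}=s+o(1)$. Hence
$$F\{\beta(s)\}=\frac n{\sqrt p}\{cg(s)-as+o(1)\}\,\iota_v.$$
The scalar factor has alternating signs at $-s_1,-s_0,s_0,s_1$. So there are three roots. □

**Lemma 3.** *Suppose that $z$ satisfies (6). Give node $u$ the value 1 if $|z_{u+}|>1/2$, the value 0 if $|z_{u-}|>1/2$, and the value $\bot$ otherwise. This assignment is well defined and solves the circuit.*

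**Proof.** The median in (6) lies between $-z_v$ and $1-z_v$. It is also at least $\min(L_v,1-z_v)$ and at most $\max(L_v,-z_v)$. Therefore
$$-\eta<z_v<1+\eta,\qquad L_v\ge\eta\Rightarrow z_v>1-\eta,\qquad L_v\le-\eta\Rightarrow z_v<\eta.$$
Applying this to $u+$ and $u-$ gives
$$z_u>0.95\Rightarrow|z_{u+}|>\tfrac12\Rightarrow z_u>0.85,\qquad z_u<0.05\Rightarrow|z_{u-}|>\tfrac12\Rightarrow z_u<0.15.$$
So the assignment is well defined. Moreover, a node $u$ has value 1 if $L_u\ge\eta$, and value 0 if $L_u\le-\eta$.

At a NOR gate, two inputs 0 make the output form exceed $0.2$, and one input 1 makes it less than $-0.3$. At a PURIFY gate, an input 1 makes both forms exceed $0.18$, and an input 0 makes both less than $-0.18$. The two forms differ by $1/3$, so one of them always has absolute value at least $1/6$. Every gate is therefore satisfied. □

**Lemma 4.** *The function $S$ in (7) is odd, and $0\le\sqrt\gamma\,S(u)\le5.3$ for $u\ge0$. There is an $l_0$ such that, for every $Z\ge1$, some $l_1$ gives*
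$$\sqrt\gamma\,S(u)\ge3\qquad\text{for all }u\in[\eta,2Z+1],\ \gamma\in[\gamma_0,\gamma_1].$$

**Proof.** The function $t\mapsto\psi_\gamma(e^t)$ is unimodal, with integral $\sqrt{\pi/\gamma}$ and maximum $\sqrt{2/(e\gamma)}$. Each of its level sets is an interval. The number of points of a lattice with spacing $\log q$ in an interval differs by at most one from the length divided by $\log q$. Integrating over the levels gives, for $u>0$,
$$\Big|\sqrt\gamma\sum_{l\in\mathbb Z}\psi_\gamma(q^lu)-\frac{\sqrt\pi}{\log q}\Big|\le\sqrt{2/e}.$$
So $\sqrt\gamma$ times the full sum lies in $[3.5,5.3]$.

For $r>0$ we have $\psi_\gamma(r)\le\min(1/r,2r/\gamma)$. On $[\eta,2Z+1]$, the terms with $l>l_0$ therefore sum to at most $2q^{-l_0}/\eta$. Those with $l<-l_1$ sum to at most $4(2Z+1)q^{-l_1}/\gamma_0$. Choose $l_0$ and $l_1$ to make each bound at most $1/(4\sqrt{\gamma_1})$. □

**Proof of Theorem 3.** Use the outliers of Section 4. For both working structures, $Q_{12}<0$ when $\alpha>0$. Put
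$$\mu=\min_{\mathcal N}\frac{0.7\,|Q_{12}|}{\sqrt\gamma}>0,\qquad \mu'=\max_{\mathcal N}\frac{5.3\,|Q_{12}|}{\sqrt\gamma}.$$

On $\mathcal B$, the outliers' residuals at visits $2,\dots,m$ exceed $n/2$. The subject indexed by $(v,\ell,l)$ therefore contributes
$$\big(Q_{11}x_1+|Q_{12}|\sqrt p\,\iota_v\big)\,\psi_\gamma\{q^l\ell(z)\}+O(e^{-n}).$$
Summing over the outliers gives, for $v\in J$,
$$U_v^1=N\sqrt p\,(H_v+E_v),\qquad H_v=|Q_{12}|\{S(L_v)+S(-z_v)+S(1-z_v)\}. \tag{A.5}$$
Here $E_v$ collects the terms in $x_1$ and the negligible terms. The variable $z_v$ occurs in at most six forms, and $\sum_{l\le l_0}q^l=3q^{l_0}$. Hence $|E_v|\le Cq^{l_0}/K_1+o(1)$, with $C$ independent of $l_0,l_1,K_1,K_2$. By Lemma 4, $|H_v|\le3\mu'$.

Choose the constants in the following order.

1. Take $l_0$ from Lemma 4.
2. Take $K_1\ge2q^{l_0}$ so large that $|E_v|\le\mu/2$ for large $n$.
3. Take $K_2$ with $K_2\mu/2>a_1K_1+2$.
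4. Take $Z\ge1$ with $a_0K_1Z\ge K_2(3\mu'+\mu)+2$.
5. Take $l_1$ from Lemma 4 for this $Z$.

The outliers are admissible because $K_1\ge2q^{l_0}$. Their number is $3k(l_0+l_1+1)N\le Ckn/p$.

Let $\beta$ be an approximate local root. By (2) and (A.1), $\|F^0(\beta)\|\le Ckn/\sqrt p$, so Lemma 2 applies. Combine it with (2), (A.5) and $Np/n\to K_2$. For large $n$ we obtain
$$\big|K_2(H_v+E_v)-aK_1z_v\big|<2\qquad(v\in J). \tag{A.6}$$
By the choice of $Z$, this implies $|z_v|\le Z$. So every form has absolute value at most $2Z+1$, and Lemma 4 applies to it.

Suppose that the median in (6) is at least $\eta$. Then two of the three forms are at least $\eta$, so
$$H_v\ge|Q_{12}|(3+3-5.3)/\sqrt\gamma\ge\mu.$$
Also $z_v<1$, since the median is at most $1-z_v$. The expression inside the absolute value in (A.6) is then at least $K_2\mu/2-a_1K_1>2$, a contradiction.

Suppose instead that the median is at most $-\eta$. Then $H_v\le-\mu$ and $z_v>0$. The expression is at most $-K_2\mu/2<-2$, again a contradiction.

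Hence (6) holds. The set (4) equals $\{v\in J:|z_v|>1/2\}$, and Lemma 3 finishes the proof. □

**Remark 4.** If admissibility is dropped, replace each group of $N$ copies by one subject with $x_2=-N\sqrt p\,\iota_v$. Since $N\sqrt p=o(n)$, its second residual still exceeds $n/2$. Then (A.5) holds with the same $H_v$ and the same bound on $E_v$, and it gives $\|U^1\|\le Ckn/\sqrt p$ directly. The rest of the proof is unchanged, and only $Ck$ outliers are used.

**Proof of Corollary 1.** Given an instance with $k/3$ nodes, choose $n$ so that $k\le\min(n^{\kappa_0},|\mathscr A|)$ and $Ck\le\varepsilon p$. In (a), $n$ can be taken polynomial in $k$. In (b), for large $k$ we can take $n=\exp\{O(k^{1/D})\}$.

Construct the outliers, simulate the regular subjects and run the solver. The polynomially many digits that it reads can be generated in time polynomial in $n$, with negligible error in total variation.

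By Theorem 3, the output decodes to a solution with probability at least $1/2-o(1)$. Solutions can be checked, so repetition amplifies the success probability. Part (a) then follows from the PPAD-completeness of Pure-Circuit. □

**Proof of Theorem 4.** By (A.1) and (A.3), $\|\nabla T\|\le C\Lambda$ and $\|\nabla F\|\le Cn\Lambda$ on $\mathcal B$. Recall that $T$ maps $\mathcal B$ into itself.

(a) Let $\beta^*$ be a local root. By (A.1) and (A.3),
$$\|T(\beta)-\beta^*\|\le\tfrac14\|\beta-\beta^*\|+C\varepsilon\sqrt p\qquad(\beta\in\mathcal B).$$
So Step 1 gives $\|\beta'-\beta^*\|\le C_1\Lambda/\sqrt p=o(1)$ for a suitable $C_1$.

For large $n$ we have $\|\hat\Sigma_0-mI\|\le c_1$. Thus $u^T\hat\Sigma_1u\ge c_1$ for unit vectors in $V$, and $u^T\hat\Sigma_1u\le3c_1$ for unit vectors in $V^\perp$. By (A.1),
$$d=\dim V\le m\varepsilon p/c_1,\qquad \|P\,\nabla U^1P\|\le3Cc_1n.$$
Choose $c_1$ so that the last bound is at most $na_0/4$. Then $\|P\,\nabla T\,P\|\le1/2$ on $\mathcal B$.

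Consider a grid point $b$ within $h$ of $(I-P)\beta^*$, and let $\beta^{(t)}$ be its iterates. Put $D_t=\|P(\beta^{(t)}-\beta^*)\|$. Comparing through the point $b+P\beta^*$ gives
$$D_{t+1}\le D_t/2+C\Lambda h.$$
By induction the iterates stay within $O(\Lambda/\sqrt p)$ of $\beta^*$, and hence in $\mathcal B$. After $O(\log(n/\zeta))$ steps, $\|\beta^{(t)}-\beta^*\|\le C\Lambda h$. Therefore
$$\|F(\beta^{(t)})\|\le Cn\Lambda^2h\le\zeta n/\sqrt p$$
if $C_2$ is large enough. So Step 4 has a point to return. Any point that it returns lies in $\mathcal B$, because $\|\beta'-\beta_0\|=o(1)$.

The grid has one point if $d=0$. Otherwise it has at most $(C\Lambda^3\sqrt d/\zeta)^d\le(\Lambda/\zeta)^{Cd}$ points. This gives the stated count.

(b) When $\alpha=0$, we have $F=-\nabla\mathcal L$, where
$$\mathcal L(\beta)=\sum_{i,j}w(x_{ij})\big\{1-e^{-(y_{ij}-x_{ij}^T\beta)^2/\gamma}\big\}+\tfrac12\beta^TG\beta.$$
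On $\mathcal B$ we have $0\le\mathcal L\le Cn$. Each update is a convex combination of $\beta$ and $T(\beta)$, so it stays in $\mathcal B$. Since $\|\nabla F\|\le n^2$ for large $n$, each update lowers $\mathcal L$ by at least $\|F(\beta)\|^2/(2n^2)$. Hence $\|F\|\le1/n$ is reached within $O(n^5)$ steps. □
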